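\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\minRC}{\mathrm{minRC}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\begin{frontmatter}

\title{The Coverage Guarantee of CONTINA: A Counterexample, a Repair and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{highlights}
\item Disprove both coverage theorems of CONTINA at its published parameters.
\item Recover both conclusions by changing one update, with a one-paragraph proof.
\item Bound the persistent coverage error of the original update from above and below.
\end{highlights}

\begin{abstract}
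Operators of bike-sharing and taxi systems need demand intervals that cover the realized demand at a prescribed rate. The main theorem on CONTINA, a recent method for producing such intervals, asserts that its coverage after $T$ steps is within $c/T$ of the target for arbitrary data. However, this theorem is false, so no proof of it, simpler or otherwise, can be given. With the published parameters and a target of $90\%$, we construct a bounded demand sequence whose long-run coverage is at most $6/7$. To restore the guarantee, we keep the formula for the adaptive learning rate and apply the rate to the cumulative coverage error. One induction, taken from conformal PID control, then gives the full $c/T$ bound in every region, without any independence assumption. Furthermore, for the unchanged method we prove the bound with an added term of order $1-\beta$, where $\beta$ is the decay factor of the second moment. We show that a term of this order is necessary for every target above $50\%$.
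\end{abstract}

\end{frontmatter}

\section{Introduction}

Plans for rebalancing shared bikes or dispatching taxis are often computed from an interval for the demand of the next hour. Such a plan is reliable only if the interval contains the demand as often as promised. Since traffic patterns drift, this promise should not depend on a statistical model of the data.

\citet{yang2025} designed CONTINA for this purpose. It corrects the intervals of each region after every observation, with a learning rate computed from the recent errors of that region. Their main result (their Theorem~1) states that, whatever the prediction model and the data, the average coverage over $T$ steps satisfies
\begin{equation}
|\cov-(1-\alpha)|\le \frac{c}{T},
\label{eq:claim1}
\end{equation}
where $1-\alpha$ is the target and $c$ is a constant. Their Theorem~2 assumes that errors at least $K$ steps apart are independent, and states that the lowest coverage among the $n$ regions satisfies
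\begin{equation}
\minRC\ge 1-\alpha-\frac{c_1}{T}-\sqrt{\frac{c_2K\log n}{T}}.
\label{eq:claim2}
\end{equation}

Our aim was a simpler proof of \eqref{eq:claim1}. \textbf{For the algorithm as published this aim cannot be met, because \eqref{eq:claim1} is false.} Therefore, we disprove the statement and give short proofs of corrected versions. This paper makes two contributions:
\begin{enumerate}
\item \textbf{For the original method:} We give a counterexample to both \eqref{eq:claim1} and \eqref{eq:claim2}. We also prove that \eqref{eq:claim1} holds once a term of order $1-\beta$ is added, and that this order cannot be improved.
\item \textbf{For a repaired method:} After one update is changed, we prove the conclusions \eqref{eq:claim1} and \eqref{eq:claim2} at full strength in one paragraph. The second needs neither the independence assumption nor the square-root term.
\end{enumerate}

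Section~2 discusses earlier work and locates the gap in the original proof. Section~3 defines the method and its repair, Section~4 states the results, and Section~5 concludes. All proofs are in the Appendix, and none of them relies on a cited result.

\section{Literature review and preliminary}

\subsection{Online conformal prediction}

\citet{gibbs2021} introduced the online adjustment of the miscoverage level. For a constant learning rate, they obtained a $c/T$ bound by showing that the level stays bounded. Our Lemma~\ref{lem:range} is their boundedness argument. \citet[Theorem~2]{abb2024} used summation by parts to treat arbitrary rates $\gamma_t$, and their bound involves the total variation of $1/\gamma_t$. The proof of \citet{yang2025} takes this route, and our Theorem~\ref{thm:upper} is a one-sided version of the same argument.

Another line of work controls the cumulative error directly. \citet[Proposition~2]{act2023} observed that this error stays small if a large value of it forces an infinite or an empty interval. Theirs is the simplest coverage argument that we know. It does not apply to CONTINA, but it does apply to our repair. The proof of Theorem~\ref{thm:repair} is a specialization of it, and we claim no novelty for that induction. Besides, multiplying the sum of all past gradients by the current rate is the dual averaging idea of \citet{nesterov2009}. Related updates were used for conformal prediction by \citet{zhang2024} and \citet{ramalingam2025}.

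\subsection{Bias of adaptive learning rates}

The learning rate of CONTINA is that of RMSProp, i.e., Adam without momentum. \citet{reddi2018} showed that these optimizers can give too little weight to rare large gradients, and proposed a running maximum of the second moment as a remedy. Our counterexample uses their mechanism, with a missed observation as the rare large gradient.

Recently, \citet{heilman2026} extended the failure of Adam to all decay parameters. \citet{kar2026} characterized the biased fixed point of RMSProp for a periodically occurring rare event. \citet{an2026} found a displacement of first order in $1-\beta$ for temporal-difference learning on Markov data. These results concern periodic, independent or Markov inputs. In CONTINA the errors depend on the past intervals, and our Theorem~\ref{thm:lower} treats every binary error sequence that the method can generate. We know of no earlier counterexample to \eqref{eq:claim1}.

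\subsection{The gap in the original proof}

Let $v_t$ be the moving average of the squared errors, defined in \eqref{eq:rate} below. At the end of their proof of \eqref{eq:claim1}, \citet{yang2025} evaluate the total variation of $1/\gamma_t$ as if
\[
\sum_{t=2}^T\bigl|\sqrt{v_t}-\sqrt{v_{t-1}}\bigr|=\sqrt{v_T}-\sqrt{v_1}.
\]
This equality requires $v_t$ to be nondecreasing. However, a moving average both rises and falls, and the left side can grow linearly in $T$. Their proof of \eqref{eq:claim2} uses the resulting bound, so it is affected as well.

\section{Method}

\subsection{Problem definition}

At time $t$, region $i\in\{1,\dots,n\}$ has inflow $y_{t,i,1}$ and outflow $y_{t,i,2}$. An interval $C_{t,i,j}$ is issued before $y_{t,i,j}$ is seen. Fix $\alpha\in(0,1)$, and define the error, the centered error and the cumulative error:
\[
\err_{t,i}=\frac12\sum_{j=1}^2\mathbb{I}(y_{t,i,j}\notin C_{t,i,j}),\qquad
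g_{t,i}=\err_{t,i}-\alpha,\qquad
S_{t,i}=\sum_{s=1}^t g_{s,i}.
\]
The coverage of region $i$ over $T$ steps is
\begin{equation}
\cov_i=1-\frac1T\sum_{t=1}^T\err_{t,i}=1-\alpha-\frac{S_{T,i}}{T}.
\label{eq:cov}
\end{equation}
The two metrics of interest are $\cov=\frac1n\sum_i\cov_i$ and $\minRC=\min_i\cov_i$.

\subsection{Quantile conformal prediction}

A model predicts a lower quantile $l_{t,i,j}$ and an upper quantile $u_{t,i,j}$. Following \citet{romano2019}, the score of an observation is $\max\{y_{t,i,j}-u_{t,i,j},\,l_{t,i,j}-y_{t,i,j}\}$. Let $E_{t,i,j}$ be a sliding window of past scores, initially filled from validation data. Given a level $\alpha_{t,i}$, the interval is
\[
C_{t,i,j}=\bigl[\,l_{t,i,j}-Q_{1-\alpha_{t,i}}(E_{t,i,j}),\ u_{t,i,j}+Q_{1-\alpha_{t,i}}(E_{t,i,j})\,\bigr].
\]
For $p\in[0,1]$, $Q_p(E)$ is the empirical $p$-quantile, and we only use that it lies between $\min E$ and $\max E$. As in the analysis of \citet{yang2025}, the interval is $\mathbb{R}$ when the level is negative and empty when it exceeds $1$. Therefore:
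\begin{equation}
\alpha_{t,i}<0\ \Longrightarrow\ g_{t,i}=-\alpha<0,\qquad
\alpha_{t,i}>1\ \Longrightarrow\ g_{t,i}=1-\alpha>0.
\label{eq:boundary}
\end{equation}

\subsection{Dynamic updating with an adaptive learning rate}

Fix $\beta\in(0,1)$, $\epsilon>0$ and $\gamma>0$ (called $\gamma_1$ in the original paper). Starting from $v_{0,i}=0$, the second moment and the learning rate are
\begin{equation}
v_{t,i}=\beta v_{t-1,i}+(1-\beta)g_{t,i}^2,\qquad
\gamma_{t,i}=\frac{\gamma}{\sqrt{v_{t,i}}+\epsilon}.
\label{eq:rate}
\end{equation}
Since $|g_{t,i}|\le1$, we always have $0\le v_{t,i}\le1$. The level starts at $\alpha_{1,i}=\alpha$, and the \textbf{original update} of CONTINA is
\begin{equation}
\alpha_{t+1,i}=\alpha_{t,i}-\gamma_{t,i}\,g_{t,i}
=\alpha-\sum_{s=1}^t\gamma_{s,i}\,g_{s,i}.
\label{eq:original}
\end{equation}
This rule controls a weighted sum of the errors, while coverage is determined by their unweighted sum. To remove the mismatch, we move the learning rate outside the sum and obtain the \textbf{cumulative update}:
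\begin{equation}
\alpha_{t+1,i}=\alpha-\gamma_{t,i}\sum_{s=1}^t g_{s,i}=\alpha-\gamma_{t,i}S_{t,i}.
\label{eq:repair}
\end{equation}
Everything else is unchanged. In particular, each region keeps its own rate, which may still rise and fall. For a constant rate, the two updates coincide.

\section{Theoretical results}

\begin{theorem}[Failure of the published guarantees]
\label{thm:counter}
Let $\alpha=0.1$, $\beta=0.99$, $\gamma=0.005$ and $0<\epsilon\le10^{-3}$. For every $n$, there are a prediction model and a deterministic sequence of demands in $[0,2]$ for which the original update \eqref{eq:original} gives
\[
\cov=\minRC\le\frac67+\frac{74}{T}\qquad\text{for all }T\ge1.
\]
\end{theorem}

These are the parameters used by \citet{yang2025}, whether their $\epsilon$ is read as $e^{-8}$ or as $10^{-8}$. Since $6/7<0.9$, no constant $c$ makes \eqref{eq:claim1} true, even one that depends on the data. Moreover, deterministic errors are independent, so the example meets the assumption of \eqref{eq:claim2} with $K=1$ and violates its conclusion for large $T$.

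The cumulative update restores both conclusions.

\begin{theorem}[Average and worst-region guarantee]
\label{thm:repair}
Use the cumulative update \eqref{eq:repair}, and let $c=1+(1+\epsilon)/\gamma$. For every prediction model, every data sequence, every region $i$ and every $T\ge1$, we have $|\cov_i-(1-\alpha)|\le c/T$. Consequently,
\[
|\cov-(1-\alpha)|\le\frac cT
\qquad\text{and}\qquad
|\minRC-(1-\alpha)|\le\frac cT.
\]
\end{theorem}

This theorem holds for each realization, hence for any data distribution, and its bound does not depend on the number of regions. The proof needs no bound on the levels, no upper bound on the rates, no summation by parts and no concentration inequality. At the parameters of Theorem~\ref{thm:counter} we have $c<202$, while the constant claimed in the original paper exceeds $380$.

Next, we determine what survives if the algorithm is left as it is.

\begin{theorem}[Corrected guarantee for the original update]
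\label{thm:upper}
Use the original update \eqref{eq:original}, and let $c_0=1/\gamma+2/(\sqrt{1-\beta}+\epsilon)$. For every prediction model, every data sequence, every region $i$ and every $T\ge1$,
\[
|\cov_i-(1-\alpha)|\le\frac{c_0(1+\epsilon)}{T}+c_0\bigl(1-\sqrt\beta\bigr).
\]
The same bound holds for $\cov$ and $\minRC$. If $\gamma_{t,i}$ is computed from $\max_{s\le t}v_{s,i}$ in place of $v_{t,i}$, the second term can be deleted.
\end{theorem}

The last sentence gives a second repair, that of \citet{reddi2018}, in which the rates can never increase. Without a repair, the bound is informative only for $\beta$ very close to $1$, and it is vacuous at the published parameters. However, a term proportional to $1-\beta$ cannot be avoided.

\begin{theorem}[Persistent undercoverage]
\label{thm:lower}
Use the original update \eqref{eq:original} with $\alpha<1/2$. If $\err_{t,i}\in\{0,1\}$ for all $t$, then
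\[
\limsup_{T\to\infty}\,\cov_i\le 1-\alpha-(1-\beta)\,\frac{(1-2\alpha)\bigl(\alpha(1-\alpha)\bigr)^{3/2}}{4(1+\epsilon)^2}.
\]
\end{theorem}

The assumption holds whenever the two flows of a region share their demands, predictions and initial scores. Therefore, \eqref{eq:claim1} fails for every choice of $\beta$, $\gamma$ and $\epsilon$, and it can fail when demand is i.i.d.\ over time and the model predicts the true quantiles. Now fix $\alpha<1/2$, $\gamma$ and $\epsilon$. Since $c_0\le1/\gamma+2/\epsilon$ and $1-\sqrt\beta\le1-\beta$, Theorems~\ref{thm:upper} and~\ref{thm:lower} place the worst-case long-run coverage error between two positive multiples of $1-\beta$.

The four theorems are proved in \ref{app:proofs}.

\section{Conclusion}

The coverage of CONTINA need not converge to its target, because the update weights each error by a rate that depends on the errors themselves. Applying the rate to the cumulative error removes this defect, and one induction then gives the $c/T$ guarantee for the city and for each region.

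Our results are theoretical. They do not dispute the measurements reported by \citet{yang2025}, and we have not tested the cumulative update on traffic data. Future work could compare the interval lengths of the two updates, and narrow the gap between the constants in Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\appendix

\section{Proofs}
\label{app:proofs}

Each region is updated separately, so we fix one region and drop the index $i$ from the updates.

\subsection{Proof of Theorem \ref{thm:counter}}

We begin with a lemma that serves all three results on the original update.

\begin{lemma}
\label{lem:range}
Let $d=\gamma/(\sqrt{1-\beta}+\epsilon)$. Under the original update, $-d\le\alpha_t\le1+d$ for all $t$.
\end{lemma}

\begin{proof}
Since $v_t\ge(1-\beta)g_t^2$ and $|g_t|\le1$, we have $\sqrt{v_t}+\epsilon\ge(\sqrt{1-\beta}+\epsilon)|g_t|$. Thus each step moves the level by at most $d$. The level starts in $[0,1]$, and by \eqref{eq:boundary} it moves toward $[0,1]$ whenever it is outside. Hence it never leaves $[-d,1+d]$.
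\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Let all predicted quantiles and all initial scores be $0$. Give every flow of every region the same demand $y_t\ge0$, so that $\cov=\minRC$. The score of $y_t$ is then $y_t$ itself. The demand alternates between two kinds of phases, beginning with a quiet one:
\begin{itemize}
\item A \emph{quiet phase} lasts as long as $\alpha_t\le1$, and has $y_t=0$. All scores are nonnegative, so $y_t$ is covered and $g_t=-0.1$.
\item A \emph{busy phase} lasts as long as $\alpha_t\ge0$, and has $y_t=2-1/t$. This exceeds all earlier scores, so $y_t$ is missed and $g_t=0.9$.
\end{itemize}
Within a phase, the level moves in one direction by at least $0.1\gamma/(1+\epsilon)$ per step, so every phase ends. The algorithm is deterministic, so this recipe defines one fixed sequence $(y_t)$. Note that $v_t\le0.81$ throughout. Write $\beta=e^{-\rho}$, where $0.01005<\rho<0.01006$.

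\emph{1. A busy phase has at least $87$ steps.} At its $k$-th step, $v_t\ge0.81(1-\beta^k)$, so the level falls by at most $\gamma/\sqrt{1-\beta^k}$. A phase of $M$ steps takes the level from above $1$ to below $0$. As the integrand below is decreasing,
\[
1<\gamma\int_0^M\frac{dx}{\sqrt{1-e^{-\rho x}}}
=\frac{2\gamma}{\rho}\arcosh\bigl(e^{\rho M/2}\bigr)
<\arcosh\bigl(e^{\rho M/2}\bigr).
\]
Therefore $M>(2/\rho)\ln\cosh1>2(0.433)/0.01006>86$.

\emph{2. A quiet phase has at most $514$ steps.} At its $k$-th step,
\[
v_t\le0.81\beta^k+0.01(1-\beta^k)=0.01(1+80\beta^k).
\]
Since $\epsilon\le10^{-3}$, the level rises by at least $\gamma/(1.01\sqrt{1+80\beta^k})$. A phase of $N$ steps starts at a level of at least $-0.05$ by Lemma~\ref{lem:range}, and after $N-1$ steps the level is still at most $1$. As the integrand below is increasing,
\[
1.05\ge\frac{\gamma}{1.01}\int_0^{N-1}\frac{dx}{\sqrt{1+80e^{-\rho x}}}
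=\frac{2\gamma}{1.01\rho}\left[\arsinh\frac{e^{\rho(N-1)/2}}{\sqrt{80}}-\arsinh\frac1{\sqrt{80}}\right].
\]
Thus the first term in the bracket is at most $1.05\cdot1.01\cdot1.006+1/\sqrt{80}<1.18$. This gives $e^{\rho(N-1)/2}<\sqrt{80}\sinh1.18<13.2$, and so $N-1<2(2.581)/0.01005<514$.

\emph{3. Counting.} Suppose that the first $T$ steps contain $W$ covered steps and $q$ complete busy phases. They meet at most $q+1$ quiet phases, and $87q\le T-W$. Since $514<6\cdot87$,
\[
W\le514(q+1)\le6(T-W)+514.
\]
Hence $\cov=W/T\le6/7+74/T$.
\end{proof}

\begin{remark}[Indexing]
Update \eqref{eq:original} follows the displayed equations of \citet{yang2025}. They also write $v_1=0$, and their appendix can be read as using $v_{t-1}$ in the step at time $t$. The same construction refutes these readings. Indeed, $g_t^2\ge0.01$, so from $t=200$ on the moment in use exceeds $0.0081$ and every step is at most $0.05$. For all but finitely many phases, the estimates above then apply after the first step of the phase is dropped. They give $N\le515$ and $M-1>(2/\rho)\ln\cosh0.95>78$. Thus $\limsup_T\cov\le515/595<0.87$.
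\end{remark}

\begin{remark}[Finite intervals]
In their implementation, \citet{yang2025} replace the infinite quantile by twice the largest stored score. Our counterexample is unaffected, since negative levels occur only when $y_t=0$. With this replacement, no update of the level can guarantee coverage for arbitrary data: for the model above, $y_t=3^t$ is never covered. For this reason our guarantees use \eqref{eq:boundary}, as the original analysis does.
\end{remark}

\subsection{Proof of Theorem \ref{thm:repair}}

\begin{proof}
Let $B=(1+\epsilon)/\gamma$. Since $v_t\le1$, we have $\gamma_t\ge1/B$. We show by induction that $|S_t|\le B+1$, starting from $S_0=0$. If $|S_t|\le B$, then $|S_{t+1}|\le B+1$. If $S_t>B$, then \eqref{eq:repair} gives $\alpha_{t+1}<0$, and if $S_t<-B$, it gives $\alpha_{t+1}>1$. In both cases $g_{t+1}$ and $S_t$ have opposite signs by \eqref{eq:boundary}, so $|S_{t+1}|\le\max\{|S_t|,1\}\le B+1$. By \eqref{eq:cov}, every regional coverage is within $(B+1)/T$ of $1-\alpha$, and so are their mean and their minimum.
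\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $L=1+2d=\gamma c_0$ and $x_t=\alpha_t+d$, so that $0\le x_t\le L$ by Lemma~\ref{lem:range}. Let $D_t=1/\gamma_t$. Since $\sqrt{\beta v_{t-1}}\le\sqrt{v_t}\le1$,
\[
0<D_t\le\frac{1+\epsilon}{\gamma},\qquad D_t-D_{t-1}\ge-\frac{1-\sqrt\beta}{\gamma}.
\]
Update \eqref{eq:original} says that $g_t=D_t(x_t-x_{t+1})$. Therefore,
\[
S_T=D_1x_1+\sum_{t=2}^T(D_t-D_{t-1})x_t-D_Tx_{T+1}
\ge-c_0\bigl(1-\sqrt\beta\bigr)T-c_0(1+\epsilon).
\]
Replacing $x_t$ by $L-x_t$ gives the same lower bound for $-S_T$. The regional bound follows from \eqref{eq:cov}, and it passes to the mean and the minimum. With the running maximum, the proof of Lemma~\ref{lem:range} and the upper bound on $D_t$ remain valid, while $D_t-D_{t-1}\ge0$. This removes the term proportional to $T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
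Let $\sigma=\sqrt{\alpha(1-\alpha)}$, $\kappa=1-2\alpha>0$ and $\lambda=(1-\beta)\kappa$. Since $\err_t^2=\err_t$,
\begin{equation}
g_t^2=\sigma^2+\kappa g_t.
\label{eq:binary}
\end{equation}
Thus $v_t=z_t+\lambda g_t$, where $z_t=\beta v_{t-1}+(1-\beta)\sigma^2$. On $[0,1]$, define
\[
h(v)=1-\frac{\sigma+\epsilon}{\sqrt v+\epsilon},\qquad H(v)=\int_{\sigma^2}^v h(w)\,dw.
\]
Then $h(\sigma^2)=0$, and for $0<v\le1$,
\[
h'(v)=\frac{\sigma+\epsilon}{2\sqrt v\,(\sqrt v+\epsilon)^2}\ge\mu:=\frac{\sigma}{2(1+\epsilon)^2}.
\]
So $H$ is convex, with minimum $0$ at $\sigma^2$. Because $z_t$ lies between $v_{t-1}$ and $\sigma^2$, we have $H(v_{t-1})\ge H(z_t)$. Taylor's theorem at $v_t$ then gives
\[
H(v_{t-1})\ge H(z_t)\ge H(v_t)-\lambda g_th(v_t)+\frac{\mu\lambda^2}{2}g_t^2.
\]
We sum over $t$, divide by $\lambda$, and use $H(v_T)\ge0$ and \eqref{eq:binary}. With $\theta=\mu\lambda/2$, this yields
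\begin{equation}
\sum_{t=1}^Tg_th(v_t)\ge\theta\bigl(\sigma^2T+\kappa S_T\bigr)-\frac{H(0)}{\lambda}.
\label{eq:below}
\end{equation}
On the other hand, the definition of $h$, update \eqref{eq:original} and Lemma~\ref{lem:range} give
\begin{equation}
\sum_{t=1}^Tg_th(v_t)=S_T+\frac{\sigma+\epsilon}{\gamma}(\alpha_{T+1}-\alpha)
\le S_T+\frac{(\sigma+\epsilon)(1+d)}{\gamma}.
\label{eq:above}
\end{equation}
Combining \eqref{eq:below} and \eqref{eq:above}, we obtain $(1-\theta\kappa)S_T\ge\theta\sigma^2T-C$ for a constant $C$ that does not depend on $T$. Since $0<\theta\kappa<1$,
\[
\liminf_{T\to\infty}\frac{S_T}{T}\ge\theta\sigma^2=\frac{(1-\beta)(1-2\alpha)\sigma^3}{4(1+\epsilon)^2},
\]
and the theorem follows from \eqref{eq:cov}.
\end{proof}

\end{document}
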